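\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\LS}{\mathrm{LS}}

\title{Tuning Adam's Learning Rate Takes a Number of Tasks\\ Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning rate of an optimizer can be chosen using a sample of related tasks. For gradient descent, with or without momentum, Sharma recently showed that the number of tasks needed is at most logarithmic in the dimension $d$ and the degree $\Delta$ of the objective, and named Adam as a further application. We show that the logarithmic dependence on $d$ fails for Adam. Consider polynomial objectives of degree $\Delta\ge d$ and an iteration cap $8\le H\le 2^{d/24}$. Then $\Theta(H^3(d+\log\Delta)/\epsilon^2)$ tasks are necessary and sufficient to find a learning rate whose expected iteration count is within $\epsilon$ of optimal. The lower bound holds for every tuning procedure, and also for RMSProp and AdaGrad. We obtain tight uniform convergence bounds for learning-rate schedules and initializations as well. Finally, we show that Adam on least squares simulates feedforward neural networks. Consequently, a bound logarithmic in $d$ on the pseudo-dimension of its validation loss, even for least squares, would imply that $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$ or $\mathsf{VP}\ne\mathsf{VNP}$.
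\end{abstract}

\section{Introduction}

A learning rate is usually tuned on a few tasks and then reused on many others. Data-driven algorithm design asks how many tasks are needed before the tuned value can be trusted. The answer depends on how often the cost of a run can change as the learning rate varies.

Sharma \cite{Sha25} showed that $O(H^3\log\Delta/\epsilon^2)$ tasks suffice for $H$ steps of gradient descent on polynomials of degree $\Delta$. That paper also treats schedules, initializations and momentum. It stresses that its step-size and momentum bounds are logarithmic in the degree and in the number $d$ of weights, which makes them meaningful for large networks. It presents the momentum result as applicable to Adam \cite{KB15}, although it states no theorem about Adam.

Adam differs from momentum in one respect: it divides each coordinate of the update by a running root mean square of that coordinate's gradients. Does a logarithmic bound survive this change? We show that it does not, and we determine what replaces it.

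\begin{itemize}
\item For $\Delta\ge d$ and $8\le H\le2^{d/24}$, the sample complexity of tuning Adam's learning rate is $\Theta(H^3(d+\log\Delta)/\epsilon^2)$. At $\Delta=d$, the factor $\log d$ for gradient descent becomes $d$. Up to a logarithm, this one scalar needs as many tasks as \cite{Sha25} uses to pre-train all $d$ weights.
\item For $24\le\Delta\le d$ we prove a lower bound of $\Omega(H^3\Delta\log(2d/\Delta)/\epsilon^2)$, again for a range of $H$. So the logarithmic dependence on the degree fails too.
\item We give matching upper and lower bounds on uniform convergence for the schedule, the initialization scale and the initialization vector.
\item For validation loss on least squares, the pseudo-dimension lies between $\Omega(H\log(d/H))$ and $O(Hd)$, compared with $O(\log H)$ for momentum. Improving the upper bound to $H^{O(1)}d^{o(1)}$ would prove a superpolynomial circuit lower bound.
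\end{itemize}

\noindent As in \cite{GR17,Sha25}, arithmetic is exact. As in \cite{Sha25}, there is no restriction on the number or size of the coefficients of an objective. Our lower bounds use these freedoms.

\subsection{Related work}

Gupta and Roughgarden \cite{GR17} introduced step-size tuning as a learning problem; see also \cite{Bal20,JLC24}. The closest lower bounds are those of Sharma \cite[Theorem L.2]{Sha26} for plain gradient descent on piecewise objectives. They give fat-shattering dimension $\Omega(H\log p)$ for the step size with $O(H+p)$ boundaries, $\Omega(H^2)$ for the schedule, and $\Omega(dH)$ for the initialization. That proof uses a clock coordinate, and we also use a clock. Our bounds for Adam are larger by a factor of about $d$ in all three problems, and our objectives have no boundaries.

Lower bounds linear in $d$ are known when the loss involves an exact minimization over $d$ variables \cite{LNN26,NN26}. Here the linear dependence appears after a constant number of explicit steps. On the upper bound side, square roots can be handled as Pfaffian functions \cite{KM97}, which gives bounds at least quadratic in $dH$. Prasad and Sharma \cite{PS26} use Pfaffian methods for a diagonally preconditioned LP solver. We know of no earlier lower bound for tuning Adam.

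Several of our tools are classical. These are bit extraction and the simulation of arithmetic by smooth activations \cite{KS97,BMM98}, and the elimination of square roots by conjugation, as in \cite{BFMS00}. The deduction of circuit lower bounds in Section~\ref{sec:val} follows the pattern of Heintz and Schnorr \cite{HS80} and of Koiran's real $\tau$-conjecture \cite{Koi11}.

\begin{algorithm}[t]
\caption{Coordinate-wise adaptive descent (learning rates $\eta_1,\dots,\eta_H$)}
\label{alg}
\textbf{Input}: Start $x_1\in\R^d$, objective $f$, iteration cap $H$, threshold $\theta>0$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,H$}
\STATE $g_t\gets\nabla f(x_t)$
\IF{$\|g_t\|<\theta$}
\STATE Return $x_t$
\ENDIF
\STATE $x_{t+1}\gets x_t-\eta_t\Psi_t(g_1,\dots,g_t)$, with $\Psi_t$ from \eqref{eq:psi} applied to each coordinate
\ENDFOR
\end{algorithmic}
\textbf{Output}: $x_{H+1}$
\end{algorithm}

\section{Notation and preliminaries}

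We study Algorithm~\ref{alg} with
\begin{equation}\label{eq:psi}
\Psi_t(z_1,\dots,z_t)=\frac{\sum_{r\le t}A_{tr}z_r}{\sqrt{\sum_{r\le t}B_{tr}z_r^2}+\kappa},
\qquad A_{tr}\ge0,\quad A_{tt}>0,\quad B_{tr}>0,\quad\kappa>0 .
\end{equation}
Each $\Psi_t$ is odd, bounded and locally Lipschitz. Adam with $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, including its bias correction, is the case
\[
A_{tr}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^t},\qquad B_{tr}=\frac{(1-\beta_2)\beta_2^{t-r}}{1-\beta_2^t}.
\]
RMSProp and AdaGrad also have this form. The numbers $A_{tr},B_{tr},\kappa,\theta$ are arbitrary and fixed, and the constants in our theorems do not depend on them.

The \emph{cost} of a run is the first $t\le H$ with $\|g_t\|<\theta$, or $H$ if there is none. In proofs we let the recursion continue past the stopping time. Objectives are real polynomials of degree at most $\Delta\ge2$. Fix any nondegenerate interval $I$ with $\eta_{\min}:=\inf I>0$. We consider four tuning problems from \cite{Sha25}, and write $\nu$ for the number of hyperparameters.
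\begin{itemize}
\item \emph{Learning rate} ($\nu=1$): all $\eta_t$ equal $\eta\in I$, and an instance is $(x_1,f)$.
\item \emph{Schedule} ($\nu=H$): $(\eta_1,\dots,\eta_H)\in I^H$, and an instance is $(x_1,f)$.
\item \emph{Initialization scale} ($\nu=1$): $x_1=\sigma\hat x$ with $\sigma>0$, and an instance is $(\hat x,f)$.
\item \emph{Initialization vector} ($\nu=d$): $x_1\in\R^d$, and an instance is $f$.
\end{itemize}
In the last two problems the learning rate is a fixed $\eta_0>0$. In the first two, $\eta_0$ denotes a fixed interior point of $I$. The class of cost functions, indexed by the hyperparameters, is $\cL$.

\paragraph{Learning theory background.}
The pseudo-dimension $\Pdim(\cL)$ is the largest $M$ for which there are $M$ instances and $M$ thresholds such that the events ``cost $<$ threshold'' occur in all $2^M$ patterns. We have \emph{$(\epsilon,\delta)$-uniform convergence} with $m$ samples if, for every distribution over instances, with probability at least $1-\delta$ all empirical mean costs are within $\epsilon$ of their expectations. An \emph{$(\epsilon,\delta)$-tuner} is any procedure that, for every distribution, with probability at least $1-\delta$ outputs hyperparameters whose expected cost is within $\epsilon$ of optimal. We use three standard results.

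\begin{theorem}\label{thm:background}
(i) \cite{LLS01} For costs in $[0,H]$, uniform convergence holds with $O(\frac{H^2}{\epsilon^2}(\Pdim(\cL)+\log\frac1\delta))$ samples.

(ii) \cite[Theorem 5.2]{AB99} For $\epsilon,\delta<1/64$, agnostically learning a binary class of VC dimension $M\ge1$ requires $\Omega((M+\log\frac1\delta)/\epsilon^2)$ samples.

(iii) \cite{War68} Given $L\ge\nu$ polynomials of degree at most $D$ on $\R^\nu$, the set where none vanishes has at most $(4eDL/\nu)^\nu$ connected components.
\end{theorem}

\noindent Throughout, $T=\lfloor H/2\rfloor$. Our lower bounds construct the following object.

\begin{definition}
Instances $\Gamma_{i,0},\Gamma_{i,1}$, $i\in[M]$, are \emph{hard pairs} for a set $\cP_0$ of hyperparameters if
(a) at every point of $\cP_0$, each instance costs $T$ or $H$, and at most one instance in each pair costs $T$; and
(b) for every $b\in\{0,1\}^M$, some point of $\cP_0$ gives cost $T$ to all the $\Gamma_{i,b_i}$.
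\end{definition}

\begin{lemma}\label{lem:pairs}
Suppose there are $M$ hard pairs for $\cP_0$. Then $\Pdim(\cL)\ge M$. For $\epsilon<H/256$ and $\delta<1/64$, both uniform convergence and tuning over $\cP_0$ require $\Omega(\frac{H^2}{\epsilon^2}(M+\log\frac1\delta))$ samples.
\end{lemma}

\begin{proof}
The instances $\Gamma_{i,0}$ are shattered. Identify $\Gamma_{i,b}$ with the labelled example $(i,b)$. For $\alpha\in\cP_0$, let $h_\alpha(i)=b$ if $\Gamma_{i,b}$ costs $T$, and choose $h_\alpha(i)$ arbitrarily if neither instance does. By (a), the expected cost of $\alpha$ is at least $T+(H-T)\,\mathrm{err}(h_\alpha)$. By (b), the optimal expected cost is at most $T+(H-T)\min_h\mathrm{err}(h)$, where $h$ ranges over all binary functions on $[M]$. So a tuner learns this class with excess error at most $2\epsilon/H$. Under uniform convergence, empirical minimization over $\cP_0$ is a $(2\epsilon,\delta)$-tuner. Apply Theorem~\ref{thm:background}(ii) in both cases.
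\end{proof}

\paragraph{Algebraic background.}
Let $C_j$ be the Chebyshev polynomial, so that $C_j(\cos\varphi)=\cos j\varphi$ and $C_j\circ C_{j'}=C_{jj'}$. For $b\in\{0,1\}^M$ put $s_b=\cos(\pi\sum_jb_j8^{-j})$. Modulo $2\pi$, the angle $8^i\pi\sum_jb_j8^{-j}$ is within $\pi/7$ of $\pi b_i$. Hence
\begin{equation}\label{eq:cheb}
0.9\le(-1)^{b_i}C_{8^i}(s_b)\le1\qquad\text{for all }i\in[M].
\end{equation}

A \emph{radical function} has the form $R(u)+R'(u)\sqrt{q(u)}$, where $R,R'$ are real rational functions, $R'\ne0$, and the \emph{radicand} $q$ is a positive polynomial of degree two. Suppose $t\ge2$ and $z_1\ne0$. Then $u\mapsto\Psi_t(z_1,\dots,z_{t-1},z_t+u)$ is analytic on $\R$. Rationalizing its denominator shows that it is a radical function, with radicand minimized at $u=-z_t$. In particular, it is not constant. The same is true when $\kappa=0$.

\begin{lemma}\label{lem:indep}
If $\Phi_1,\dots,\Phi_n$ are radical functions with pairwise non-proportional radicands, then the functions $\Phi_1^i\prod_{j\in S}\Phi_j$, for $i\ge0$ and $S\subseteq\{2,\dots,n\}$, are linearly independent over $\R$.
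\end{lemma}

\begin{proof}
No two radicands $q_j$ share a complex root. Analytic continuation around a root of $q_j$ changes the sign of $\sqrt{q_j}$ and fixes the other square roots. Given a linear relation over $\R(u)$ among the products $\prod_{j\in S}\sqrt{q_j}$, $S\subseteq[n]$, signed averages over these sign changes isolate each term. So the products are independent over $\R(u)$. By a triangular change of basis, so are the products $\prod_{j\in S}\Phi_j$.

Now suppose $\sum_{S\subseteq\{2,\dots,n\}}P_S(\Phi_1)\prod_{j\in S}\Phi_j=0$ for real polynomials $P_S$. Each $P_S(\Phi_1)$ lies in $\R(u)+\R(u)\Phi_1$, so each is zero. As $\Phi_1$ is not constant, $P_S=0$.
\end{proof}

\begin{lemma}\label{lem:jet}
Let $V$ be an $N$-dimensional space of analytic functions on $\R$. There is $u_0$ with the following property. For every polynomial $Q$ of degree less than $N$, there are $E^\rho\in V$ such that $E^\rho(u_0+\rho s)\to Q(s)$ as $\rho\downarrow0$, uniformly for bounded $s$.
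\end{lemma}

\begin{proof}
The Wronskian of linearly independent analytic functions is nonzero at some $u_0$. So $V$ has a basis with $E_i(u_0+u)=u^i+O(u^N)$ for $0\le i<N$. For $Q=\sum_iQ_is^i$, take $E^\rho=\sum_iQ_i\rho^{-i}E_i$.
\end{proof}

\section{Tight sample complexity for tuning the learning rate of Adam}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Parameter & Setting & Gradient descent & Adam & Result\\
\midrule
Learning rate & $\Delta\ge d$ & $O(H\log\Delta)$ & $\Theta(H(d+\log\Delta))$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
Learning rate & $24\le\Delta\le d$ & $O(H\log\Delta)$ & $\Omega(H\Delta\log(2d/\Delta))$ & Theorem \ref{thm:lower}\\
Schedule & $\Delta\ge d$ & $O(H^2\log\Delta)$ & $\Theta(H^2(d+\log\Delta))$ & Theorem \ref{thm:schedule}\\
Initialization scale & $\Delta\ge d$ & $O(H\log\Delta)$ & $\Theta(H(d+\log\Delta))$ & Theorem \ref{thm:init}\\
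Initialization vector & $\Delta\ge d$ & $O(dH\log\Delta)$ & $\Theta(dH(d+\log\Delta))$ & Theorem \ref{thm:init}\\
\bottomrule
\end{tabular}
\caption{Pseudo-dimension of the iteration count. The gradient descent column is from \cite{Sha25}, and the lower bounds assume \eqref{eq:range}. Multiplying an entry by $H^2/\epsilon^2$ gives the corresponding bound for uniform convergence at constant confidence.}
\end{table}

Under gradient descent, the iterate after two steps is a polynomial curve of degree at most $\Delta$ in $\eta$. Products of distinct coordinates of this curve span a space of dimension at most $d\Delta+1$. Under Adam, each coordinate carries its own square root, and the $2^d$ products can be linearly independent. A polynomial objective can therefore read exponentially many oscillations from a single update. We first show that $2^{O(d)}$ is the largest factor that each step can gain in this way. We then show that a factor $2^{\Omega(d)}$ can be gained in each of $\Omega(H)$ consecutive steps, using the same coordinates.

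\subsection{An upper bound for polynomial objectives}

\begin{theorem}\label{thm:upper}
In each of the four tuning problems, $\Pdim(\cL)=O(\nu H(d+\log\Delta))$. The same holds if the cost is a polynomial of degree at most $\Delta$, supplied with the instance and evaluated at the returned point.
\end{theorem}

\begin{proof}
Let $\alpha\in\R^\nu$ be the hyperparameters. Consider functions computed from $\alpha$ and real constants using $+,-,\times$ and square roots of everywhere nonnegative functions. Give constants weight $0$ and each $\alpha_i$ weight $1$. A sum or difference has the larger weight of its operands, a product has the sum of their weights, and a square root halves the weight.

We claim that $x_1,\dots,x_t$ can be written as $X_1/q,\dots,X_t/q$ with $q>0$, using $d(t-1)$ square roots in total and weights at most $W_t=(2+d\Delta)^{t-1}$.

\emph{Base case: $t=1$.} Take $q=1$.

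\emph{Inductive case.} For $r\le t$ we have $g_r=G_r/q^\Delta$, where $G_r$ has weight at most $\Delta W_t$. Coordinate $j$ of $\Psi_t(g_1,\dots,g_t)$ is $\sum_rA_{tr}G_r^{(j)}/q_j$, where
\[
q_j=\Big(\sum_rB_{tr}(G_r^{(j)})^2\Big)^{1/2}+\kappa q^\Delta>0 .
\]
Over the new denominator $q\prod_jq_j$, all weights are at most $1+(1+d\Delta)W_t\le W_{t+1}$. This proves the claim.

Each stopping test thus has the form $R(\alpha)<0$, where $R=\|G_t\|^2-\theta^2q^{2\Delta}$ is continuous, has weight at most $W=2\Delta W_{H+1}$, and uses at most $dH$ square roots. Regard these roots as weighted variables and start from the polynomial $Z-R$, giving $Z$ weight $W$. Let $y$ be the last remaining root. Multiply the polynomial by its image under $y\mapsto-y$, and replace $y^2$ by the expression under that root. This eliminates $y$ and at most doubles the weighted degree. In the end we obtain a polynomial $P_R(\alpha,Z)$ that is monic in $Z$, has degree at most $D=2^{dH}W$ in $\alpha$, and satisfies $P_R(\alpha,R(\alpha))=0$.

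Suppose $M\ge\nu$ instances are shattered, and fix $2^M$ witnessing hyperparameter vectors. They give distinct outcomes on the $MH$ tests. Choose $z>0$ below every nonzero value of $|R|$ at a witness, and such that no $P_R(\cdot,-z)$ is the zero polynomial. Since $P_R$ is monic, the second requirement excludes only finitely many $z$. At the witnesses, the functions $R+z$ are nonzero and have distinct sign patterns. By continuity we may move the witnesses off the zero sets of all $P_R(\cdot,-z)$ without changing these signs. No $R+z$ vanishes outside those zero sets, so the witnesses now lie in distinct components of their complement. Theorem~\ref{thm:background}(iii) gives $2^M\le(4eDMH/\nu)^\nu$. Hence $M=O(\nu\log(DH))=O(\nu H(d+\log\Delta))$.

For a polynomial cost $f_v$ with threshold $\tau$, also include the tests $q^\Delta(f_v(x_t)-\tau)<0$ for $t\le H+1$.
\end{proof}

\subsection{Composing polynomials with adaptive steps}

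For the lower bounds, set
\[
n=\Big\lfloor\frac{d-1}5\Big\rfloor,\qquad k=\Big\lfloor\frac\Delta{24}\Big\rfloor,\qquad N=(k+1)\sum_{j=0}^{k}\binom{n-1}{j},
\]
and assume
\begin{equation}\label{eq:range}
d\ge24,\qquad\Delta\ge24,\qquad8\le H\le N .
\end{equation}
If $\Delta\ge d$, then $N\ge(k+1)2^{\lfloor d/24\rfloor}\ge2^{d/24}$ and $\log N=\Omega(d+\log\Delta)$. If $\Delta\le d$, then $n-1\ge d/12$ gives $N\ge(2d/\Delta)^k$.

We use $5n+1$ coordinates. The objective will not depend on the others, so they never move. We begin with $4n$ of them, forming the \emph{workspace} $Y=(y^0,z^0,y^1,z^1)\in(\R^n)^4$. For now we allow a different objective at each step. Reading the superscripts of these four registers modulo $2$, put
\[
J_t(Y)=\langle\one,y^t-z^t\rangle .
\]
Even and odd steps will write to different pairs of registers. The twin $z^t$ keeps $J_t$ at zero until step $t$ writes, so that writing to one pair does not disturb the other.

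We first choose reference gradients $\bar g_t\in\R^n$. They determine reference positions $\bar y_1=0$ and $\bar y_{t+1}=\bar y_t-\eta_0\Psi_t(\bar g_1,\dots,\bar g_t)$. Let $\bar g_1=\one$, and let $\bar g_t=0$ for $t\ge T$. For $2\le t<T$, consider the curve
\[
u\mapsto\bar y_t-\eta_0\Psi_t\big(\bar g_1,\dots,\bar g_{t-1},(1,\dots,n)+u\one\big).
\]
Its coordinates are radical functions whose radicands have distinct minimizers. The monomials in Lemma~\ref{lem:indep} with $i\le k$ and $|S|\le k$ therefore span an $N$-dimensional space. Take $u_0$ from Lemma~\ref{lem:jet} and set $\bar g_t=(1,\dots,n)+u_0\one$. For every $Q$ of degree less than $N$, we then have polynomials $P^\rho$ on $\R^n$, of degree at most $2k$, with
\begin{equation}\label{eq:step}
P^\rho\big(\bar y_t-\eta_0\Psi_t(\bar g_1,\dots,\bar g_{t-1},\bar g_t+\rho s\one)\big)\to Q(s)\qquad(\rho\downarrow0),
\end{equation}
uniformly for bounded $s$. Let $\bar F_t(Y)=\langle\bar g_t,y^0+z^0+y^1+z^1\rangle$.

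\begin{definition}
A \emph{program with input time $r$} consists of a number $\rho>0$ and polynomials $F_1,\dots,F_H$ in $Y$ of degree at most $2k+1$, with $F_t=\bar F_t$ for $t\le r$. Its run on input $s\in\R$ starts from $Y_1=0$ and uses the update of Algorithm~\ref{alg} with learning rate $\eta_0$. The gradient used at time $t$ is $\nabla F_t(Y_t)$, with $\rho s\nabla J_r$ added when $t=r$. The \emph{output} is the norm of the gradient used at time $T$.
\end{definition}

\begin{lemma}\label{lem:program}
Let $2\le r\le T$, and let $Q$ be a composition of $T-r$ polynomials of degree less than $N$. For all $s_{\max},\xi>0$, some program with input time $r$ has output within $\xi$ of $|Q(s)|$ whenever $|s|\le s_{\max}$.
\end{lemma}

\begin{proof}
We use downward induction on $r$.

\emph{Base case: $r=T$.} Here $Q(s)=s$. Take $F_t=\bar F_t$ for all $t$ and $\rho=1/\sqrt{2n}$. Since $\bar g_T=0$, the output is $|s|$.

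\emph{Inductive case: $r<T$.} Write $Q=Q'\circ Q_0$, where $Q_0$ is the innermost polynomial. Take a program $(\rho',F_1,\dots,F_H)$ for $Q'$ with input time $r+1$ and error at most $\xi/2$ on $Q_0([-s_{\max},s_{\max}])$. Let $P^\rho$ satisfy \eqref{eq:step} for $t=r$ and $Q_0$. The new program has parameter $\rho$ and the same polynomials, except that $F_{r+1}=\bar F_{r+1}$ is replaced by
\[
\bar F_{r+1}(Y)+\rho'P^\rho(y^r)\,J_{r+1}(Y).
\]

Run the new program on input $s$. Its first $r$ gradients tend to $\nabla\bar F_1,\dots,\nabla\bar F_r$ as $\rho\downarrow0$. The registers $y^{r+1}$ and $z^{r+1}$ receive identical gradients at these times, so $J_{r+1}(Y_{r+1})=0$ exactly. The term involving $\nabla P^\rho$ therefore vanishes, and the gradient at time $r+1$ is
\[
\nabla\bar F_{r+1}+\rho'P^\rho(y^r_{r+1})\nabla J_{r+1}.
\]
By \eqref{eq:step}, $P^\rho(y^r_{r+1})\to Q_0(s)$. So the first $r+1$ gradients converge, uniformly for $|s|\le s_{\max}$, to those of the old program on input $Q_0(s)$. The later polynomials do not depend on $\rho$, so the output is a fixed continuous function of these gradients. For small $\rho$, the additional error is at most $\xi/2$.
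\end{proof}

\subsection{From a program to a single objective}

We add a \emph{clock} $c\in\R^n$, whose position tells the objective which $F_t$ to apply. Using $n$ coordinates lets polynomials of degree $2k+1$ distinguish up to $N$ times.

\begin{lemma}\label{lem:clock}
There are $\gamma_1,\dots,\gamma_H\in\R^n$ and polynomials $L_1,\dots,L_H$ of degree at most $2k+1$ with the following properties. Write $u_t=\Psi_t(\gamma_1,\dots,\gamma_t)$, $\bar c_1=\one$ and $\bar c_{t+1}=\bar c_t-\eta_0u_t$.
\begin{enumerate}
\item[(i)] $\|\gamma_T\|\le\theta/10$, and $\|\gamma_t\|\ge2\theta$ for $t\ne T$.
\item[(ii)] $L_t(\bar c_{t'})=\delta_{tt'}$ for $t,t'\le H$, and $u_t^{(1)}\ne0$ for $t<H$.
\item[(iii)] $L_2(\bar c_1-\eta u_1)=\eta/\eta_0$ for all $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_1=\gamma_H=2\theta\one$, so that $u_1$ is a positive multiple of $\one$. Let $V$ be the space of polynomials of degree at most $2k+1$ that are affine on the line $\R\one$. It contains $c^{(1)}-c^{(2)}$ times any polynomial of degree at most $2k$, so $\dim V\ge N\ge H$. It also contains all affine functions, so evaluations at $\bar c_1$ and $\bar c_2$ are linearly independent on $V$.

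Suppose that evaluations at $\bar c_1,\dots,\bar c_t$ are independent, where $2\le t<H$. Take a nonzero $P\in V$ vanishing at these points. Let $\gamma_t$ range over an open box on which (i) holds. Each coordinate of $u_t$ is a nonconstant analytic function of the same coordinate of $\gamma_t$, so $u_t$ covers a set with nonempty interior. We can thus choose $\gamma_t$ with $P(\bar c_{t+1})\ne0$ and $u_t^{(1)}\ne0$. This extends the independence to $\bar c_{t+1}$.

Finally, choose $L_t\in V$ satisfying (ii). The left side of (iii) is affine in $\eta$, and equals $0$ at $\eta=0$ and $1$ at $\eta=\eta_0$.
\end{proof}

Let $\chi$ be the polynomial of degree $7$ with $\chi(z)=O(z^4)$ at $0$ and $\chi(z)=1+O((z-1)^4)$ at $1$. Put $\Lambda_t=\chi\circ L_t$. Given a program with input time $r$, a vector $v\in\R^n$ and a number $K>0$, define
\begin{equation}\label{eq:f}
f_K(c,Y)=\sum_{t=1}^H\Lambda_t(c)\big(\langle\gamma_t,c\rangle+F_t(Y)\big)+K\rho\,\Lambda_r(c)\,\langle v,c-\bar c_r\rangle\,J_r(Y).
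\end{equation}
Its degree is at most $8(2k+1)\le\Delta$. The last term magnifies a small displacement of the clock and passes it to the program as input.

\begin{lemma}\label{lem:embed}
Run Algorithm~\ref{alg} on $f_K$ from $(\bar c_1+\zeta_0/K,\,0)$, with learning rates $\eta_t=\eta_0+\zeta_t/K$. Let $K\to\infty$. Uniformly for bounded $\zeta_0\in\R^n$ and $\zeta_1,\dots,\zeta_H\in\R$, the clock gradient at each time $t\le H$ tends to $\gamma_t$. The workspace gradients tend uniformly to those of the program on input
\begin{equation}\label{eq:input}
s=\Big\langle v,\ \zeta_0-\sum_{t=1}^{r-1}\zeta_tu_t\Big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
All iterates stay bounded, because each $\Psi_t$ is bounded. We show by induction that $c_t=\bar c_t+O(K^{-1})$, which is true for $t=1$. If it holds at time $t$, then $\Lambda_{t'}(c_t)=\delta_{tt'}+O(K^{-4})$ and $\nabla\Lambda_{t'}(c_t)=O(K^{-3})$ for every $t'$. For $t\ne r$ this gives
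\begin{equation}\label{eq:off}
\nabla f_K(c_t,Y_t)=\big(\gamma_t,\nabla F_t(Y_t)\big)+O(K^{-2}).
\end{equation}
Before time $r$, the gradient $\nabla F_t=\nabla\bar F_t$ is the same on all four registers. Since the $\Psi_t$ are locally Lipschitz, \eqref{eq:off} implies
\[
J_r(Y_r)=O(K^{-2}),\qquad K\langle v,c_r-\bar c_r\rangle=s+O(K^{-1}).
\]
Differentiating \eqref{eq:f} at time $r$ now gives
\[
\nabla f_K(c_r,Y_r)=\big(\gamma_r,\ \nabla\bar F_r+\rho s\nabla J_r\big)+O(K^{-1}).
\]
In both cases the clock gradient is $\gamma_t+O(K^{-1})$. Hence $c_{t+1}=\bar c_{t+1}+O(K^{-1})$, completing the induction. The program does not depend on $K$, so the two gradient formulas and continuity give the claim about the workspace.
\end{proof}

\subsection{A lower bound against every tuner}

Lemma~\ref{lem:embed} describes only learning rates close to $\eta_0$, while a tuner may output any point of $I$. We use the last coordinate to prevent convergence at all the other learning rates.

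\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. For the learning rate problem, $\Pdim(\cL)=\Omega(H\log N)$. For $\epsilon<H/256$ and $\delta<1/64$, uniform convergence and every $(\epsilon,\delta)$-tuner require $\Omega(\frac{H^2}{\epsilon^2}(H\log N+\log\frac1\delta))$ samples.
\end{theorem}

\begin{proof}
Let $M_0=\lfloor T\lfloor\log_2(N-1)\rfloor/6\rfloor$, which is at least $1$ and is $\Omega(H\log N)$. By Lemma~\ref{lem:pairs}, it suffices to build $M_0$ hard pairs for all of $I$. For $i\in[M_0]$ and $a\in\{0,1\}$, put
\[
Q_{i,a}(s)=2\theta\big(1-(-1)^aC_{8^i}(s)\big).
\]
For any $r\le T/2$, the number $8^i$ is a product of $T-r$ powers of two, each less than $N$. So $Q_{i,a}$ is a composition of $T-r$ polynomials of degree less than $N$. From $Q_{i,0}+Q_{i,1}=4\theta$ and \eqref{eq:cheb},
\begin{equation}\label{eq:Q}
\max_a|Q_{i,a}(s)|\ge2\theta\quad(s\in\R),\qquad|Q_{i,b_i}(s_b)|\le\theta/5\quad(b\in\{0,1\}^{M_0}).
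\end{equation}

Take $r=2$ and $v=-u_1/\|u_1\|^2$. With $\zeta_0=0$ and a constant learning rate $\eta$, the input \eqref{eq:input} is $s=K(\eta-\eta_0)$. The instance $\Gamma_{i,a}$ starts at $(c,Y,w)=(\bar c_1,0,0)$ and has objective
\[
f(c,Y,w)=f_K(c,Y)-\tau K^2\langle v,c-\bar c_2\rangle^2L_2(c)^6\,w-\frac\mu2w^2 ,
\]
where $f_K$ uses a program for $Q_{i,a}$ with error at most $\theta/10$ on $[-s_{\max},s_{\max}]$. The added terms have degree at most $6(2k+1)+3\le\Delta$.

We choose the constants in the following order. First let $\mu=\theta/(\eta_{\min}\Psi_2(0,\theta))$. Next consider the scalar run from $w_1=0$ with learning rate $\eta_0$ and gradients
\begin{equation}\label{eq:fuse}
0,\ -\tau s^2,\ -\mu w_3,\ -\mu w_4,\ \dots
\end{equation}
It is continuous in $\tau s^2$ and is identically zero when $\tau s^2=0$. Fix $\tau>0$ so that its gradient at time $T$ is at most $\theta/10$ in absolute value for $|s|\le1$. Then fix $s_{\max}\ge1$ with $\tau s_{\max}^2(\eta_{\min}/\eta_0)^6\ge\theta$. Then choose the programs by Lemma~\ref{lem:program}. Finally, take one large $K$ for all the instances.

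The first gradient is exactly $(\gamma_1,\nabla\bar F_1,0)$. Hence $c_2=\bar c_1-\eta u_1$ and $w_2=0$ for every $\eta$. By Lemma~\ref{lem:clock}(iii),
\[
\partial_wf(x_2)=-\tau s^2(\eta/\eta_0)^6 .
\]

\emph{Case 1: $|s|>s_{\max}$.} Whenever $w\ge0$ we have $\partial_wf\le-\mu w\le0$. Since $A_{tr}\ge0$, induction shows that $w_t$ is nondecreasing. Here $\partial_wf(x_2)\le-\theta$, and $\Psi_2(0,\cdot)$ is odd and increasing, so $w_3\ge\eta_{\min}\Psi_2(0,\theta)$. It follows that $|\partial_wf(x_t)|\ge\mu w_3\ge\theta$ for all $t\ge3$. The stopping tests at times $1$ and $2$ also fail, so every instance costs $H$.

\emph{Case 2: $|s|\le s_{\max}$.} The added terms do not involve $Y$. Their gradient in $c$ is zero at time $2$, since $w_2=0$. At any other time it is $O(K^{-3})$, provided that $c_t=\bar c_t+O(K^{-1})$. So the induction in Lemma~\ref{lem:embed} goes through unchanged. For $t\ne2$ we also have $\partial_wf(x_t)=-\mu w_t+O(K^{-4})$, so the gradients in $w$ converge uniformly to \eqref{eq:fuse}.

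For large $K$, the clock gradient prevents stopping at any time other than $T$. By \eqref{eq:Q}, one instance in each pair has a workspace gradient of norm at least $1.9\theta-o(1)$ at time $T$, and so costs $H$. Together with Case 1, this proves (a).

For (b), take $\eta=\eta_0+s_b/K$, which lies in $I$ for large $K$. Adding the clock, workspace and $w$ parts, the gradient of $\Gamma_{i,b_i}$ at time $T$ has norm at most
\[
\tfrac{\theta}{10}+\big(\tfrac\theta5+\tfrac\theta{10}\big)+\tfrac\theta{10}+o(1)<\theta .\qedhere
\]
\end{proof}

\noindent Combining this with Theorems~\ref{thm:background}(i) and~\ref{thm:upper} gives our main result.

\begin{corollary}\label{cor:main}
Let $\Delta\ge d$, $8\le H\le2^{d/24}$, $\epsilon<H/256$ and $\delta<1/64$. The sample complexity of tuning the learning rate of Algorithm~\ref{alg} is
\[
\Theta\left(\frac{H^2}{\epsilon^2}\Big(H(d+\log\Delta)+\log\frac1\delta\Big)\right).
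\]
\end{corollary}

\begin{example}
The pseudo-dimension and uniform convergence lower bounds hold for a single neuron that predicts $(\langle a,x\rangle+a_0)^\Delta$ on input $(a,a_0)$ and is trained on a sum of squared errors. Powers of affine functions span the polynomials of degree at most $\Delta$, so a hard objective can be written as $f=\sum_j\omega_jl_j^\Delta$ with $l_j$ affine. Then
\[
\sum_j\Big((\lambda l_j)^\Delta+\frac{\omega_j}{2\lambda^\Delta}\Big)^2=\mathrm{const}+f+\lambda^{2\Delta}\sum_jl_j^{2\Delta}
\]
is the training loss on a finite, though possibly very large, dataset. At the finitely many rates $\eta_0+s_b/K$, every stopping test is decided by a strict inequality. So the hard pairs for these rates persist for small $\lambda$. For gradient descent on the same tasks, the pseudo-dimension is $O(H\log\Delta)$ for any dimension and dataset size \cite[Theorem 3.1]{Sha25}.
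\end{example}

\begin{remark}
The factor $d$ comes from having a separate square root in each coordinate. If all coordinates share one denominator, as in AdaGrad-Norm, the proof of Theorem~\ref{thm:upper} uses only $H$ roots and gives $O(H\log\Delta)$ for the learning rate. Sign descent, a common proxy for Adam, also has a logarithmic bound. Once the earlier signs are fixed, its iterate is affine in $\eta$. Each step therefore splits an interval of learning rates into $O(d\Delta)$ parts, and the pseudo-dimension is $O(H\log(d\Delta))$.
\end{remark}

\section{Tuning multiple hyperparameters of Adam}

With several hyperparameters, different choices of $r$ and $v$ in \eqref{eq:input} read different linear forms in them. Each independent form contributes $M_0$ hard pairs. Throughout this section we assume \eqref{eq:range}, $\epsilon<H/256$ and $\delta<1/64$. When $\Delta\ge d$, all the bounds below match Theorem~\ref{thm:upper}.

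\subsection{Learning the schedule}

\begin{theorem}\label{thm:schedule}
For the schedule problem, $\Pdim(\cL)=\Omega(H^2\log N)$, and uniform convergence requires $\Omega(\frac{H^2}{\epsilon^2}(H^2\log N+\log\frac1\delta))$ samples.
\end{theorem}

\begin{proof}
Let $v$ be the first standard basis vector. For $2\le r\le T/2$, $i\in[M_0]$ and $a\in\{0,1\}$, take a program for $Q_{i,a}$ with input time $r$ and error at most $\theta/10$ on $[-1,1]$. Let $\Gamma_{(r,i),a}$ have objective \eqref{eq:f} and start at $(\bar c_1,0)$.

The inputs $-\sum_{t<r}\zeta_tu_t^{(1)}$ form a triangular system in $\zeta$, whose diagonal is nonzero by Lemma~\ref{lem:clock}(ii). Given a string $b(r)\in\{0,1\}^{M_0}$ for each $r$, we can therefore choose $\zeta$ so that the input at every time $r$ is $s_{b(r)}$. This gives finitely many vectors $\zeta$. Let $\cP_0$ be the corresponding set of schedules. For large $K$ it lies in $I^H$. By Lemma~\ref{lem:clock}(i), Lemma~\ref{lem:embed} and \eqref{eq:Q}, we have $(\lfloor T/2\rfloor-1)M_0$ hard pairs for $\cP_0$. Apply Lemma~\ref{lem:pairs}.
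\end{proof}

\subsection{Learning the initialization}

\begin{theorem}\label{thm:init}
For the initialization scale ($\nu=1$) and the initialization vector ($\nu=d$), $\Pdim(\cL)=\Omega(\nu H\log N)$, and uniform convergence requires $\Omega(\frac{H^2}{\epsilon^2}(\nu H\log N+\log\frac1\delta))$ samples.
\end{theorem}

\begin{proof}
Repeat the previous proof with $r=2$ and $\zeta_1=\dots=\zeta_H=0$, so that the input is $\langle v,\zeta_0\rangle$. For the vector, let $v$ range over the $n$ standard basis vectors. The inputs are then the coordinates of $\zeta_0$, which can be set independently. This gives $nM_0$ hard pairs.

For the scale, take $\hat x=(\one/\sqrt n,0)$ and let $v$ be the first basis vector. The scale $\sigma=\sqrt n\,(1+s_b/K)$ gives $\zeta_0=s_b\one$ and input $s_b$. This gives $M_0$ hard pairs.
\end{proof}

\section{Beyond iteration counts: validation loss on least squares}\label{sec:val}

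The hard objectives above have high degree and many coefficients. One might still hope for a logarithmic bound on simple objectives. We examine least squares, using the validation cost of \cite[Section 5]{Sha25}. An instance now starts at $0$ and has a strongly convex least-squares objective $f$. The cost is $f_v(\tilde x)$, where $\tilde x$ is the returned point and $f_v$ is the square of an affine function, that is, the squared error on one validation example.

Let $\LS(d,H)$ be the pseudo-dimension of this cost as the learning rate ranges over $I$. Theorem~\ref{thm:upper} gives $\LS(d,H)=O(dH)$. For gradient descent with or without momentum, the iterates are polynomials of degree at most $H$ in $\eta$. A threshold on the cost then cuts $I$ into $O(H^2)$ intervals, and the pseudo-dimension is $O(\log H)$ in every dimension.

\subsection{Simulating neural networks}

A \emph{network} has a real input $s$ and $L\ge1$ layers of neurons. Each neuron applies $\phi(z)=z/\sqrt{1+z^2}$ to an affine function of the previous layer. The output is an affine function of the last layer.

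\begin{lemma}\label{lem:network}
Let $G_1,\dots,G_M$ be networks with $L$ layers and at most $U$ neurons each. Suppose that for every $b\in\{0,1\}^M$ there is an input $s(b)$ with $(-1)^{b_i}G_i(s(b))>0$ for all $i$. Then $\LS(d,L+2)\ge M$ whenever $d\ge2U+2L+3$.
\end{lemma}

\begin{proof}
Let $H=L+2$. By shifting the input, assume that all $s(b)>0$.

\emph{Triangular systems.} Let $h_1,\dots,h_d$ be affine functions such that $h_j(0)\ne0$ and $h_j$ depends only on the coordinates before $j$. Their \emph{ideal run} starts at $0$, uses $h(x_t)$ in place of the gradient, and uses the map $\Psi^0_t$ obtained by setting $\kappa=0$. The least-squares objective
\[
f_\lambda(x)=\frac12\sum_{j=1}^d\lambda^{2(d-j)+2}\big(x^{(j)}/\lambda+h_j(x)\big)^2
\]
has an invertible triangular design matrix, so it is strongly convex. On bounded sets,
\[
\partial_jf_\lambda=\lambda^{2(d-j)+1}\big(h_j+O(1/\lambda)\big)\qquad(\lambda\to\infty).
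\]
Also, $\Psi_t(\mu z)\to\Psi_t^0(z)$ as $\mu\to\infty$, locally uniformly for $z\ne0$. So for each $\eta$, the run on $f_\lambda$ converges to the ideal run. For large $\lambda$ it does not stop early, because $h_1$ is a nonzero constant. It therefore suffices to construct ideal runs, which we do by adding coordinates one at a time. Unused coordinates get $h_j=1$.

\emph{The clock.} Let $h_1=1$. In the ideal run at $\eta_0$, affine functions of $x^{(1)}$ can take arbitrary values at times $1$ and $2$. Suppose affine functions of the existing coordinates can take arbitrary values at times $1,\dots,t$, where $t\ge2$. Add two coordinates whose functions $h$ equal $1$ before time $t$, and at time $t$ take values that give different $\Psi_t^0$. The difference of these coordinates is zero up to time $t$ and nonzero at time $t+1$. This extends the property to time $t+1$. With $2L+1$ coordinates, we obtain affine functions $e_1,\dots,e_H$ such that $e_r(x_t)=\delta_{rt}$ for $t\le H$ when $\eta=\eta_0$.

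\emph{The input.} Let $p(x)$ be the multiple of $x^{(1)}$ that equals $\eta$ at time $2$. Add two coordinates with $h=1+jp$, for $j=1,2$. For every $\eta$, their differences with $x^{(1)}$ vanish at times $1$ and $2$. At time $3$ the differences are
\[
-\eta\big(\Psi_2^0(1,1+j\eta)-\Psi_2^0(1,1)\big),\qquad j=1,2 .
\]
By Lemma~\ref{lem:indep}, these analytic functions of $\eta$ are linearly independent. So some combination $p'(x)$ of the two differences has $p'(x_3)=0$ at $\eta_0$ but not identically. Choose its sign so that $p'(x_3)>0$ just to the right of $\eta_0$. For large $K$ there are then learning rates $\eta_{K,b}$ with $Kp'(x_3)=s(b)$, and $\eta_{K,b}\to\eta_0$ as $K\to\infty$. The coordinates built so far, and these rates, are the same for all the networks. We call $Kp'$ the \emph{readout} of the input, which we regard as layer $0$.

\emph{The neurons.} Consider a neuron in layer $l$ with bias $\omega_0$ and weights $\omega_j$. Let $t=l+2$, and let $o_j$ be the readouts of layer $l-1$. Add two coordinates $x^+,x^-$ with
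\[
h_\pm=\pm\sqrt{B_{tt}/B_{t1}}\;e_1+\omega_0e_t+\sum_j\omega_jo_j,
\qquad\text{and readout}\qquad o=-\frac{\sqrt{B_{tt}}}{2\eta_0A_{tt}}(x^++x^-).
\]
All readouts are linear, so $h_\pm(0)\ne0$. Run at rate $\eta_{K,b}$ and let $K\to\infty$. We claim that $o(x_r)\to0$ for $r\le t$, and that $o(x_{t+1})$ tends to the value of the neuron on input $s(b)$.

The claim holds for layer $0$. If it holds for layer $l-1$, then the values of $h_\pm$ at times $1,\dots,t$ tend to $(\pm\sqrt{B_{tt}/B_{t1}},0,\dots,0,z)$, where $z$ is the neuron's pre-activation. By oddness, the first $t-1$ limiting updates cancel in $x^++x^-$. The two limiting values of $\Psi_t^0$ add up to $2A_{tt}\phi(z)/\sqrt{B_{tt}}$. This proves the claim.

For each $i$ we thus obtain an affine function $\hat G_i$ with $\hat G_i(x_{H+1})\to G_i(s(b))$. Let $f_v=(1+\tau\hat G_i)^2$, where $\tau>0$ makes every $|\tau G_i(s(b))|$ less than $1$. Take $K$ large and then $\lambda$ large. The $M$ instances are shattered at threshold $1$.
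\end{proof}

\begin{theorem}\label{thm:ls}
For $H\ge3$ and $d\ge8H$, we have $\LS(d,H)\ge\big\lfloor\frac{H-2}3\lfloor\log_2\frac d{4H}\rfloor\big\rfloor$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:indep}, the functions $1,\phi(u+1),\dots,\phi(u+w)$ are linearly independent. By Lemma~\ref{lem:jet}, a layer of $w$ neurons therefore approximates any polynomial of degree at most $w$, uniformly on any bounded interval. Take $w=2^{\lfloor\log_2(d/4H)\rfloor}$ and $L=H-2$, so that $2wL+2L+3\le d$. Networks with $L$ such layers approximate $C_{8^i}$ whenever $8^i\le w^L$. Apply \eqref{eq:cheb} and Lemma~\ref{lem:network}.
\end{proof}

\subsection{A barrier to logarithmic bounds}

We do not know whether $\LS(d,H)$ is closer to $H\log d$ or to $Hd$. The next theorem shows that proving the former would establish a circuit lower bound. To our knowledge, even the weaker conclusion with $\mathsf{NEXP}$ in place of $\mathsf{EXP}$ is open; compare \cite{KI04}.

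We work over $\R$ and use two standard results. By Valiant's criterion \cite[Proposition 2.20]{Bur00}, a family of multilinear polynomials in polynomially many variables is in $\mathsf{VNP}$ if its coefficients lie in $\{0,1\}$ and are computed from the exponent vector by Boolean circuits of polynomial size. By depth reduction \cite{VSBR83}, a polynomial whose degree and arithmetic circuit size are $n^{O(1)}$ has a circuit of fan-in two, size $n^{O(1)}$ and depth $O(\log^2n)$.

\begin{theorem}\label{thm:barrier}
Suppose that $\mathsf{EXP}\subseteq\mathsf{P/poly}$ and $\mathsf{VP}=\mathsf{VNP}$. Then for every $n\ge2$ there are $d=n^{O(1)}$ and $H=O(\log^2n)$ with $\LS(d,H)\ge n$. Hence a bound $\LS(d,H)\le H^{O(1)}d^{o(1)}$ implies that $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$ or $\mathsf{VP}\ne\mathsf{VNP}$.
\end{theorem}

\begin{proof}
Let $\Phi(s)=(\phi(s),\phi(2s),\dots,\phi(ns))$ and $D=n2^n$. We first show that if $P\ne0$ is multilinear, then $P(\Phi(s))$ vanishes to order at most $D$ at $0$. Multiply it by $\prod_j\sqrt{1+j^2s^2}$, and take the product of the $2^n$ functions obtained by changing the signs of the roots. Each factor is analytic, and is nonzero by Lemma~\ref{lem:indep}. The product is a polynomial in $s$ of degree at most $D$, which proves the bound.

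Thus the first $D+1$ Taylor coefficients of the $2^n$ multilinear monomials in $\Phi(s)$ form a matrix of rank $2^n$. Its entries are rational and can be computed in time $2^{O(n)}$. Gaussian elimination and clearing denominators give, in time $2^{O(n)}$, multilinear integer polynomials $E_a$, indexed by $a\in\{0,1\}^n$, with
\[
E_a(\Phi(s))=\gamma s^{m_a}+O(s^{m_a+1}).
\]
Here $\gamma$ is a positive integer and the exponents $m_a\le D$ are distinct. For $i\in[n]$ and $b\in\{0,1\}^n$, define
\[
P_i(y,\mu)=\sum_a(-1)^{a_i}4^{D^2-m_a^2}\mu^{m_a}E_a(y),\qquad s(b)=16^{m_b}/\mu .
\]
As $\mu\to\infty$,
\[
P_i\big(\Phi(s(b)),\mu\big)\to\gamma\,4^{D^2+m_b^2}\sum_a(-1)^{a_i}4^{-(m_a-m_b)^2}.
\]
Since $2\sum_{j\ge1}4^{-j^2}<1$, the term $a=b$ determines the sign. Fix $\mu$ so large that $P_i(\Phi(s(b)),\mu)$ has sign $(-1)^{b_i}$ for all $i$ and $b$.

We now use the two hypotheses. With new variables $v_i$, expand the integer coefficients in binary:
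\[
\sum_iv_iP_i(y,\mu)=\sum_{i,S,m,j}\big(\beta^+(i,S,m,j)-\beta^-(i,S,m,j)\big)\,2^j\mu^m\,v_i\prod_{l\in S}y_l .
\]
The indices have $O(n)$ bits, and the bits $\beta^\pm$ are computable in time $2^{O(n)}$. By the first hypothesis they have Boolean circuits of polynomial size. Replace $2^j$ and $\mu^m$ by products of new variables, one for each nonzero binary digit of $j$ and of $m$. By Valiant's criterion the result is a difference of two families in $\mathsf{VNP}$. By the second hypothesis it has arithmetic circuits of polynomial size. Substitute the real constants $2^{2^l}$ and $\mu^{2^l}$ for the digit variables, and a basis vector for $v$. This gives a circuit of polynomial size for each $P_i(\cdot,\mu)$, and depth reduction brings its depth to $O(\log^2n)$.

Arrange each circuit in levels, inserting identity gates where necessary. Two neurons approximate any univariate quadratic, by the proof of Theorem~\ref{thm:ls}, and $4xy=(x+y)^2-(x-y)^2$. So each level can be approximated on any bounded set by one layer with $O(1)$ neurons per gate. Add a first layer computing $\Phi(s)$. We obtain $n$ networks of size $n^{O(1)}$ and common depth $O(\log^2n)$ that have the required signs at the finitely many points $s(b)$. Lemma~\ref{lem:network} completes the proof.
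\end{proof}

\section{Conclusion}

Coordinate-wise normalization changes the sample complexity of tuning a learning rate from logarithmic to linear in the dimension. For $\Delta\ge d$, and for iteration caps up to exponential in $d$, our bounds are tight for the learning rate, the schedule and the initialization. For degrees much smaller than $d$ a gap remains. In the case of validation loss, Theorem~\ref{thm:barrier} shows that closing it with a logarithmic upper bound would require a new circuit lower bound. Our constructions rely on very large coefficients and very close learning rates, and it remains open how much of the separation survives when the gradients are noisy.

\end{document}
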